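# PRUNING A LEAF: A SHORT PROOF OF THE HIERARCHY-SEEKING LENS THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a gated deep network, moving one layer changes the gradients of the others. The hierarchy-seeking lens theorem of Anonymous (2027) determines the sign of this interaction for a single-path Deep Linearly Gated Network (DLGN) on decision-tree data: a displacement of one gate along a leaf direction pushes every other gate along the ancestors of that leaf. We give a proof that computes no derivative of the logistic loss function. Pruning the leaf changes the population loss by a term linear in the network output. The pruned tree contributes nothing to the interaction, by symmetry, and the sign of the linear term can be read off the tree. The argument gives an exact formula and removes two hypotheses: the upper bound on the output coefficient, and the orthogonality of the gates to the ancestor direction. We also give a short proof of the companion self-opposing lens theorem.

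## 1 INTRODUCTION

Gradient descent can learn a direction that is absent from its initial gradient, because the layers of a network alter one another's gradients as they move. Three lines of work underlie our treatment of this effect.

1. *Linear gates make features explicit.* (Yadav et al., 2024; Banerjee et al., 2025). The first of these papers introduces the DLGN, whose features are intersections of half-spaces. The second trains it on labels from an oblique decision tree and gives evidence that the gates move towards the hyperplanes of the tree. They supply our setting.
2. *Layers act as lenses for one another.* (Anonymous, 2027). The main result of that paper, its Theorem 3.1, gives the sign of the second-order coupling between a leaf and an ancestor. Its proof, the only one we know of, expands a perturbed gradient and pairs each input with its reflection along the leaf direction. The expansion introduces a factor whose sign must be controlled by a bound on the output.
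3. *The logistic loss has a linear odd part.* (du Plessis et al., 2015; Patrini et al., 2016). Flipping a label therefore changes the loss by a linear function of the prediction. These papers use this fact to rewrite risks when labels are missing or noisy.

We take the reflection from the second line of work and the loss identity from the third. The new step is to relabel one cell of the tree *before* differentiating. The reflection then becomes a symmetry of the entire nonlinear part of the objective, and that part never has to be computed.

### 1.1 Contributions

We prove the hierarchy-seeking lens theorem without an expansion of the gradient, a case analysis over leaves, or an inequality between the sigmoid and its derivative. The proof is self-contained and gives a stronger statement (Theorem 3.1). The same loss identity yields the self-opposing lens theorem (Theorem 3.2), and the pruning argument carries over to networks with many paths (Corollary 4.1).

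## 2 DATA AND ARCHITECTURE

We use the setting and notation of Anonymous (2027).

### 2.1 The Decision Tree Setting

The input $\mathbf x$ is uniform on the unit sphere of $\mathbb R^d$. A complete binary tree with $D\ge2$ levels has nodes $0,\dots,N$, where $N=2^D-2$. The nodes carry orthonormal vectors $\mathbf u_0,\dots,\mathbf u_N$. Starting from the root, $\mathbf x$ turns left at node $i$ when $\mathbf u_i\cdot\mathbf x<0$ and right when $\mathbf u_i\cdot\mathbf x>0$. We discard the null set on which some $\mathbf u_i\cdot\mathbf x$ vanishes.

For a leaf $j\in\{N/2,\dots,N\}$, let $C_j$ be the set of inputs that reach $j$. Their label is $y^*(\mathbf x)=-\operatorname{sign}(\mathbf u_j\cdot\mathbf x)$. The negatively labelled half of $C_j$ is

$$B_j=\{\mathbf x\in C_j:\mathbf u_j\cdot\mathbf x>0\}.$$

It is specified by the signs of $D$ orthonormal coordinates, so it has probability $2^{-D}>0$.

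### 2.2 The Network Setting

A single-path DLGN has a coefficient $a\in\mathbb R$ and gating vectors $W=(\mathbf w_1,\dots,\mathbf w_L)$ in $\mathbb R^d$. Its output and population loss are

$$\hat y(\mathbf x;W)=a\prod_{\lambda=1}^L\phi(\mathbf w_\lambda\cdot\mathbf x),\qquad \mathcal L(W)=\mathbb E\big[g(y^*\hat y)\big],\qquad g(v)=\log(1+e^{-v}).$$

Here $\phi(v)=\sigma(\beta v)$, with $\sigma(v)=1/(1+e^{-v})$ and $\beta>0$. Thus $\phi$ and $\phi'$ are positive. The output is smooth in $(\mathbf x,W)$ and the sphere is compact, so the expectations below are smooth in $W$ and may be differentiated under the integral sign.

## 3 LAYER INTERACTIONS IN SINGLE-PATH DLGN

### 3.1 Coupling Between Two Layers

Fix layers $k\ne\ell$, and let $P_\ell(\mathbf h)$ be the parameter vector with $\mathbf h$ in block $\ell$ and zeros in the other blocks. Both theorems concern the coupling

$$\Delta_{\ell,k}(\mathbf h,\mathbf z)=\lim_{\epsilon\to0}\frac1\epsilon\Big[-\nabla_{\mathbf w_k}\mathcal L(W+\epsilon P_\ell(\mathbf h))+\nabla_{\mathbf w_k}\mathcal L(W)\Big]\cdot\mathbf z .$$

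It is positive when moving $\mathbf w_\ell$ along $\mathbf h$ increases the push on $\mathbf w_k$ along $\mathbf z$.

Put $W_{\epsilon,t}=W+\epsilon P_\ell(\mathbf h)+tP_k(\mathbf z)$, and write $\partial_{\epsilon t}$ for the mixed partial derivative at $\epsilon=t=0$. The definition and the equality of mixed partials give

$$\Delta_{\ell,k}(\mathbf h,\mathbf z)=-\partial_{\epsilon t}\mathcal L(W_{\epsilon,t})=\Delta_{k,\ell}(\mathbf z,\mathbf h).\tag{1}$$

Since $\epsilon$ and $t$ enter different factors of the output,

$$\partial_{\epsilon t}\,\hat y(\mathbf x;W_{\epsilon,t})=a\,(\mathbf h\cdot\mathbf x)(\mathbf z\cdot\mathbf x)\,G(\mathbf x),\tag{2}$$

where

$$G(\mathbf x)=\phi'(\mathbf w_k\cdot\mathbf x)\,\phi'(\mathbf w_\ell\cdot\mathbf x)\prod_{\lambda\ne k,\ell}\phi(\mathbf w_\lambda\cdot\mathbf x)>0 .$$

### 3.2 Second-Order Analysis

**Theorem 3.1 (Hierarchy-seeking lens).** *Let $a>0$ and $k\neq\ell$. Let $j$ be a leaf and $i$ an ancestor of $j$. Put $s=+1$ if $j$ is in the left subtree of $i$, and $s=-1$ if it is in the right subtree. Set $\mathbf h=\mathbf u_j$ and $\mathbf z=s\mathbf u_i$. If $\mathbf w_\lambda\cdot\mathbf h=0$ for every $\lambda$, then*

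$$\Delta_{\ell,k}(\mathbf h,\mathbf z)=\Delta_{\ell,k}(\mathbf z,\mathbf h)=a\,\mathbb E\Big[\mathbf 1_{B_j}\,|\mathbf u_i\cdot\mathbf x|\,|\mathbf u_j\cdot\mathbf x|\,G\Big]>0.\tag{3}$$

This contains Theorem 3.1 of Anonymous (2027), which asserts that both couplings are positive under the further assumptions $a<1$ and $\mathbf w_\lambda\cdot\mathbf z=0$ for all $\lambda$. In particular, the coupling keeps its sign however far the gates have already moved along the ancestor direction.

The proof is in Appendix A.1. It replaces the test at leaf $j$ by the constant label $+1$. The true loss exceeds the loss of this pruned tree by exactly $\mathbb E[\mathbf 1_{B_j}\hat y]$. The pruned loss is even in $\epsilon$, so (2) is the only derivative needed.

For comparison, the original proof expands the product of the logistic residue and the perturbed gate to first order. It conditions on the leaf reached, and treats reflected pairs inside and outside $C_j$ separately. Inside $C_j$ it must then show that

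$$\sigma(-v)-v\sigma'(-v)=\sigma(-v)\big(1-v\sigma(v)\big)$$

is positive at $v=y^*\hat y$. This is where $a<1$ is used, and the factor is in fact negative at $v=2$. After pruning, the factor does not arise.

The companion result concerns directions orthogonal to all the leaves.

**Theorem 3.2 (Self-opposing lens).** *Let $a\ne0$, $\mathbf h\ne0$ and $k\ne\ell$. If $\mathbf h$ and all the $\mathbf w_\lambda$ are orthogonal to every leaf vector, then $\Delta_{\ell,k}(\mathbf h,-\mathbf h)>0$.*

Theorem 3.2 of Anonymous (2027) also requires $\mathbf h$ to be orthogonal to the gates and to the vectors at non-leaf nodes. The conditions $a\ne0$ and $\mathbf h\ne0$ are implicit there, since the coupling is zero otherwise. The proof is in Appendix A.2.

## 4 LAYER INTERACTIONS IN MULTI-PATH DLGN

A DLGN with $M$ gates per layer has output

$$\hat y(\mathbf x)=\sum_{\pi\in[M]^L}a_\pi\prod_{\lambda=1}^L\phi(\mathbf w_{\pi_\lambda,\lambda}\cdot\mathbf x).$$

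Define the coupling of gate $m$ in layer $\ell$ with gate $m'$ in layer $k\ne\ell$ as in Section 3.1, perturbing only these two gates. Let $G_\pi$ be the function $G$ formed from the gates on the path $\pi$. The term left by pruning is linear in the output, so the contributions of the paths add.

**Corollary 4.1.** *Take $i,j,\mathbf h,\mathbf z$ as in Theorem 3.1, and suppose that every gating vector is orthogonal to $\mathbf h$. For either order of $\mathbf h$ and $\mathbf z$, the coupling of the two gates equals*

$$\sum_{\pi:\ \pi_\ell=m,\ \pi_k=m'}a_\pi\,\mathbb E\Big[\mathbf 1_{B_j}\,|\mathbf u_i\cdot\mathbf x|\,|\mathbf u_j\cdot\mathbf x|\,G_\pi\Big].$$

*It is positive if the coefficients $a_\pi$ in this sum are nonnegative and not all zero.*

## 5 CONCLUSION

The hierarchy-seeking effect comes from one term of the loss: the integral of the output over the negative half of a leaf cell. On that set the leaf and ancestor coordinates have fixed signs, and these determine the sign of the coupling. Like the original theorem, the result describes the population Hessian at gates orthogonal to the leaf direction. It does not assert convergence of a training trajectory.

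## A APPENDIX

### A.1 Proof for Theorem 3.1

*Proof.* Prune leaf $j$ by changing the labels on $B_j$ from $-1$ to $+1$, and let $\mathcal L^\circ$ be the loss for the new labels. Since $\log(1+e^{v})=\log(1+e^{-v})+v$, for all parameter values we have

$$\mathcal L=\mathcal L^\circ+\mathbb E[\mathbf 1_{B_j}\hat y].\tag{4}$$

The pruned tree tests only directions orthogonal to $\mathbf u_j$. Hence the reflection $R=I-2\mathbf u_j\mathbf u_j^\top$ preserves its labels, as well as the law of $\mathbf x$. Also, $R$ negates $\mathbf h$ and fixes $\mathbf z$ and every $\mathbf w_\lambda$. Substituting $R\mathbf x$ for $\mathbf x$ shows that $\mathcal L^\circ(W_{\epsilon,t})$ is even in $\epsilon$, so its mixed derivative at the origin is zero. By (1), (4) and (2),

$$\Delta_{\ell,k}(\mathbf h,\mathbf z)=-a\,\mathbb E\big[\mathbf 1_{B_j}(\mathbf h\cdot\mathbf x)(\mathbf z\cdot\mathbf x)\,G\big].$$

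On $B_j$ we have $\mathbf h\cdot\mathbf x>0$ by definition and $\mathbf z\cdot\mathbf x<0$ by the choice of $s$. The right side is therefore the positive quantity in (3). It is symmetric in $k$ and $\ell$, so by (1) it also equals $\Delta_{\ell,k}(\mathbf z,\mathbf h)$. ∎

### A.2 Proof for Theorem 3.2

*Proof.* Take $\mathbf z=\mathbf h$ in $W_{\epsilon,t}$, so that $\Delta_{\ell,k}(\mathbf h,-\mathbf h)=\partial_{\epsilon t}\mathcal L(W_{\epsilon,t})$. Splitting $g$ into its even and odd parts gives

$$g(y^*\hat y)=\psi(\hat y)-\tfrac12y^*\hat y,\qquad\psi(v)=\log\big(2\cosh(v/2)\big).$$

As in Anonymous (2027), reflect each leaf cell $C_j$ along its own vector $\mathbf u_j$. This maps $C_j$ to itself, negates $y^*$ there, and preserves both the measure and $\hat y(\,\cdot\,;W_{\epsilon,t})$. Thus $\mathbb E[y^*\hat y]=0$ and $\mathcal L(W_{\epsilon,t})=\mathbb E[\psi(\hat y)]$ for all $\epsilon,t$.

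The output is a function of $\epsilon$ times a function of $t$, so $\partial_\epsilon\hat y\,\partial_t\hat y=\hat y\,\partial_{\epsilon t}\hat y$ at the origin. The chain rule and (2) now give

$$\Delta_{\ell,k}(\mathbf h,-\mathbf h)=\mathbb E\Big[a\big(\psi'(\hat y)+\hat y\,\psi''(\hat y)\big)(\mathbf h\cdot\mathbf x)^2G\Big].$$

Since $\psi'(v)=\frac12\tanh(v/2)$ and $\psi''>0$, both $\psi'(\hat y)$ and $\hat y\psi''(\hat y)$ have the sign of $\hat y$, which is the sign of $a$. The integrand is therefore positive almost surely. ∎

### A.3 Proof for Corollary 4.1

*Proof.* Equation (4) holds for any output function. The reflection $R$ fixes every unperturbed gating vector, so the pruned loss is again even in $\epsilon$. A path that misses either perturbed gate has zero mixed derivative. A path through both contributes (2), with $a_\pi G_\pi$ in place of $aG$. Summing over these paths and using $\mathbf h\cdot\mathbf x>0>\mathbf z\cdot\mathbf x$ on $B_j$ gives the formula. It is symmetric in the two gates, and each expectation in it is positive, which proves the remaining claims. ∎
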